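\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\cS}{\mathcal S}
\newcommand{\cH}{\mathcal H}
\newcommand{\cU}{\mathcal U}
\newcommand{\dX}{\delta X}

\title{The Cost Upper Bound for Soft-Update MSA: A First-Order Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The soft-update method of successive approximations (SU-MSA) of Ji and Liu rests on one estimate: the change in cost is at most the change in a second-order corrected Hamiltonian plus a quadratic remainder. We prove this estimate with one application of It\^o's product rule, the mean value formula, and H\"older's inequality. The setting is theirs: a compact convex control domain, costs of quadratic growth, bounded state Hessians, and Lipschitz conditions in the control. No variational equation, second-order expansion, or BMO theory is used, and the Hessians need not be Lipschitz. The descent and convergence results for a semiconvex corrected Hamiltonian follow. A separate argument sharpens the remainder to a squared $L^2$ norm with weight $1+|X_t|$, and an example shows that no smaller power of this weight suffices.
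\end{abstract}

\section{Introduction}

The method of successive approximations (MSA) improves a control by minimizing the Hamiltonian along the current state and adjoint processes. Since the new control moves the state, a descent proof has to compare the gain in the Hamiltonian with the true change in cost. For controlled diffusions, the error contains the martingale integrand $q$ of the adjoint equation, which is in general unbounded.

Earlier work handles this term through restrictions on the data. Bonnans, Gianatti, and Silva \cite{BGS} require a volatility affine in the state, or linear dynamics. Kerimkulov, \v{S}i\v{s}ka, and Szpruch \cite[Lemma~2.3]{KSS} assume $\sigma_{xx}=0$ and bounded cost gradients, and first show that the adjoint $p$ is bounded. Ji and Xu \cite{JX1}, followed by Sethi and \v{S}i\v{s}ka \cite[Lemma~1.12]{SS}, remove the condition on $\sigma_{xx}$ by a BMO estimate for $q$ and Fefferman's inequality. They still need bounded cost gradients. Costs of quadratic growth are treated in \cite{JX2}, for spike updates, through the second-order expansion of Peng \cite{Peng}.

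Ji and Liu \cite{JL} also allow quadratic growth. Their SU-MSA finds a minimizer $v$ of Peng's corrected Hamiltonian $\cH^u$ and moves from $u$ to $u^\eta=u+\eta(v-u)$. Their main estimate \cite[Theorem~3.1]{JL} is
\begin{equation}\label{eq:intro}
 J(u^\eta)-J(u)\le \E\int_0^T\bigl[\cH_t^u(u_t^\eta)-\cH_t^u(u_t)\bigr]dt
 +C\eta^2\|v-u\|_{\HH^4}^2 .
\end{equation}
Their proof introduces a linearized state equation, estimates the linearization error, expands the cost to second order, and derives a duality identity for each of the two adjoints. Another version of the preprint \cite{JLb} assumes bounded cost gradients and obtains an $L^2$ remainder by the BMO method. Under the hypotheses of \cite{JL} an $L^2$ remainder is false (Remark~\ref{rem:sharp}), so the bounds of \cite{JLb,SS} do not extend to that setting.

Our purpose is to give a direct proof of \eqref{eq:intro}. We start from the exact increment formula for the cost, which goes back to Rozonoer \cite{Roz} in deterministic control and is used for diffusions in \cite{KSS}. Two observations then finish the proof. The correction in $\cH^u$ is no larger than the permitted remainder, so it can be estimated and need not be produced by an expansion. (This estimate appears in \cite{JL} after the main theorem, in the proof of Corollary~3.2.) Also, the error in the increment formula is linear in $(p,q)$ and quadratic in the perturbation. With the perturbation measured in fourth moments, square integrability of $(p,q)$ is enough.

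The contribution has two parts. First, we prove \eqref{eq:intro} in a two-sided form for any pair of admissible controls, with one hypothesis of \cite{JL} removed. Compared with \cite{JL}, the proof omits the linearized equation, its error estimate, the second-order expansion, and the second duality identity. Compared with \cite{KSS,SS}, it omits the pointwise bound on $p$, and it needs neither $\sigma_{xx}=0$ nor the BMO argument. Its inputs are the textbook a priori estimates for SDEs and linear BSDEs. Second, we prove a sharper, state-weighted bound. Under the bounded-gradient hypotheses of \cite{JLb}, the same argument gives the $L^2$ remainder without Fefferman's inequality.

Section~2 fixes the problem and records the two a priori estimates. Section~3 proves \eqref{eq:intro} and, under semiconvexity of $\cH^u$, rederives the descent and convergence results of \cite{JL}. Section~4 contains the weighted bound and is not needed for Section~3.

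\section{Preliminaries}

\subsection{Basic settings}

Let $W$ be a $d$-dimensional Brownian motion on $[0,T]$ with augmented natural filtration $(\mathcal F_t)$, and write $\E_t=\E[\,\cdot\mid\mathcal F_t]$. Vectors and arrays carry the Euclidean norm, and $q:\sigma=\operatorname{Tr}(q^\top\sigma)$. For progressively measurable processes, set
\[
 \|Y\|_{\cS^m}=\Bigl\|\sup_{t\le T}|Y_t|\Bigr\|_{L^m(\Omega)},\qquad
 \|Z\|_{\HH^m}=\Bigl\|\Bigl(\int_0^T|Z_t|^2dt\Bigr)^{1/2}\Bigr\|_{L^m(\Omega)} .
\]
The letter $C$ stands for constants that depend only on $T$, the dimensions, and the data $L,x_0,U$ below. We often omit the time argument.

\subsection{Problem formulation}

Let $U\subset\R^k$ be nonempty, compact, and convex, and let $\cU$ consist of the progressively measurable $U$-valued processes. The state and cost of $u\in\cU$ are
\begin{gather}
 dX_t^u=b(t,X_t^u,u_t)\,dt+\sigma(t,X_t^u,u_t)\,dW_t,\qquad X_0^u=x_0\in\R^n,\label{eq:state}\\
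 J(u)=\E\Bigl[\Phi(X_T^u)+\int_0^Tf(t,X_t^u,u_t)\,dt\Bigr].\notag
\end{gather}

\begin{assumption}[Regularity]\label{ass:reg}
The functions $b,\sigma,f,\Phi$ are twice differentiable in $x$, and they and these derivatives are jointly continuous. For some $L>0$ and all $(t,x,a)\in[0,T]\times\R^n\times U$,
\begin{gather*}
 |b|+|\sigma|+|f_x|+|\Phi_x|\le L(1+|x|),\qquad |f|+|\Phi|\le L(1+|x|^2),\\
 |b_x|+|\sigma_x|+|b_{xx}|+|\sigma_{xx}|+|f_{xx}|+|\Phi_{xx}|\le L .
\end{gather*}
As functions of $a$, the maps $b,\sigma,b_x,\sigma_x$ have Lipschitz constant $L$, while $f_x$ and $f$ have Lipschitz constants $L(1+|x|)$ and $L(1+|x|^2)$, respectively.
\end{assumption}

This is \cite[Assumption~2.1]{JL}, with the bound on $|a|$ absorbed into $L$ and without its part (iii), the Lipschitz continuity of the Hessians in $x$.

\begin{lemma}[State estimates]\label{lem:state}
Under Assumption~\ref{ass:reg}, for all $u,w\in\cU$,
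\[
 \|X^u\|_{\cS^4}\le C,\qquad \|X^w-X^u\|_{\cS^4}\le C\|w-u\|_{\HH^4}.
\]
In particular, $|J|\le C$ on $\cU$.
\end{lemma}

\begin{proof}
The coefficients of \eqref{eq:state} are Lipschitz in $x$ with linear growth, so there is a unique solution, and it lies in $\cS^4$. Suppose that $\xi\in\cS^4$ satisfies $d\xi=\alpha\,dt+\beta\,dW$ with $|\alpha|+|\beta|\le C(|\xi|+|g|)$. The H\"older and Burkholder--Davis--Gundy (BDG) inequalities give
\[
 \E\sup_{s\le t}|\xi_s|^4\le C\Bigl(\E|\xi_0|^4+\|g\|_{\HH^4}^4+\int_0^t\E|\xi_s|^4ds\Bigr).
\]
By Gronwall's lemma,
\begin{equation}\label{eq:sde}
 \|\xi\|_{\cS^4}^4\le C\bigl(\E|\xi_0|^4+\|g\|_{\HH^4}^4\bigr).
\end{equation}
Take $(\xi,g)=(X^u,1)$ and then $(\xi,g)=(X^w-X^u,w-u)$.
\end{proof}

\subsection{The adjoint equations and the corrected Hamiltonian}

Put $H(t,x,p,q,a)=p\cdot b(t,x,a)+q:\sigma(t,x,a)+f(t,x,a)$, and let $\sigma^i$ be the columns of $\sigma$. The adjoint processes $(p,q)=(p^u,q^u)$ and $(P,Q)=(P^u,Q^u)$ solve
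\begin{align}
 dp&=-H_x\,dt+q\,dW,\label{eq:p}\\
 dP&=-\Bigl[b_x^\top P+Pb_x+\sum_{i=1}^d\bigl((\sigma_x^i)^\top P\sigma_x^i
 +(\sigma_x^i)^\top Q^i+(Q^i)^\top\sigma_x^i\bigr)+H_{xx}\Bigr]dt+\sum_{i=1}^dQ^i\,dW^i,\label{eq:P}
\end{align}
with $p_T=\Phi_x(X_T^u)$ and $P_T=\Phi_{xx}(X_T^u)$. All coefficients are evaluated along $(X^u,p^u,q^u,u)$.

We use the basic theorem on linear BSDEs; see \cite{PP} and \cite[Theorems~4.2.1 and 4.3.1]{Zhang}. Let $F(s,y,z)$ be linear in $(y,z)$ with bounded progressively measurable coefficients, and let $\zeta\in L^2(\mathcal F_T)$ and $g\in\HH^2$. On any interval $[t,T]$, the equation $dY=-[F(s,Y,Z)+g]\,ds+Z\,dW$, $Y_T=\zeta$, has a unique solution in $\cS^2\times\HH^2$, and
\begin{equation}\label{eq:bsde}
 \E\Bigl[\sup_{t\le s\le T}|Y_s|^2+\int_t^T|Z_s|^2ds\Bigr]
 \le c\,\E\Bigl[|\zeta|^2+\int_t^T|g_s|^2ds\Bigr].
\end{equation}
Here $c$ depends only on $T$, the dimensions, and the bound on the coefficients.

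\begin{lemma}[Adjoint estimates]\label{lem:adj}
Under Assumption~\ref{ass:reg}, equations \eqref{eq:p} and \eqref{eq:P} have unique solutions in $\cS^2\times\HH^2$ for each $u\in\cU$, and
\[
 \|p^u\|_{\cS^2}+\|q^u\|_{\HH^2}+\|P^u\|_{\cS^2}\le C .
\]
\end{lemma}

\begin{proof}
For \eqref{eq:p}, the data $\zeta=\Phi_x$ and $g=f_x$ are bounded by $L(1+|X^u|)$, so \eqref{eq:bsde} and Lemma~\ref{lem:state} bound $(p^u,q^u)$. For \eqref{eq:P}, we have $|\zeta|\le L$ and $|g|=|H_{xx}|\le C(1+|p^u|+|q^u|)$, and \eqref{eq:bsde} applies again.
\end{proof}

With $\Delta\sigma_t(a)=\sigma(t,X_t^u,a)-\sigma(t,X_t^u,u_t)$, the corrected Hamiltonian along $u$ is
\begin{equation}\label{eq:cH}
 \cH_t^u(a)=H(t,X_t^u,p_t^u,q_t^u,a)
 +\tfrac12\operatorname{Tr}\bigl[\Delta\sigma_t(a)^\top P_t^u\,\Delta\sigma_t(a)\bigr].
\end{equation}
The minimum condition of Peng's maximum principle \cite{Peng} asks that $u_t$ minimize $\cH_t^u$ over $U$, $dt\otimes d\mathbb P$-a.e.

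\section{Soft-Update MSA}

\subsection{The cost upper bound}

For $u,w\in\cU$, the quantity to be estimated is
\[
 R(u,w)=J(w)-J(u)-\E\int_0^T\bigl[\cH_t^u(w_t)-\cH_t^u(u_t)\bigr]dt .
\]

\begin{theorem}[Two-sided cost bound]\label{thm:main}
Under Assumption~\ref{ass:reg}, there is a constant $C$ such that
\[
 |R(u,w)|\le C\|w-u\|_{\HH^4}^2\qquad\text{for all }u,w\in\cU .
\]
In particular, \eqref{eq:intro} holds with this constant for all $u,v\in\cU$ and $\eta\in[0,1]$.
\end{theorem}

\begin{proof}
Write $X,p,q,P$ for the processes associated with $u$, and set
\begin{gather*}
 \dX=X^w-X,\qquad h_t(x,a)=H(t,x,p_t,q_t,a),\\
 \ell=|\dX|+|w-u|,\qquad \Lambda=1+|X|+|p|+|q| .
\end{gather*}
Then $d\,\dX=\alpha\,dt+\beta\,dW$, where $\alpha=b(X^w,w)-b(X,u)$ and $\beta=\sigma(X^w,w)-\sigma(X,u)$ satisfy $|\alpha|+|\beta|\le C\ell$. Lemmas~\ref{lem:state} and \ref{lem:adj} give
\begin{equation}\label{eq:norms}
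 \|\dX\|_{\cS^4}+\|\ell\|_{\HH^4}\le C\|w-u\|_{\HH^4},\qquad
 \|\Lambda\|_{\HH^2}+\|P\|_{\cS^2}\le C .
\end{equation}

Apply It\^o's product rule to $p\cdot\dX$. The stochastic integrand has $\HH^1$ norm at most $\|\dX\|_{\cS^2}\|q\|_{\HH^2}+\|p\|_{\cS^2}\|\beta\|_{\HH^2}<\infty$, so its integral has mean zero by the BDG inequality. Hence
\[
 \E\bigl[\Phi_x(X_T)\cdot\dX_T\bigr]
 =\E\int_0^T\bigl[p\cdot\alpha+q:\beta-h_x(X,u)\cdot\dX\bigr]dt .
\]
By the definition of $H$,
\[
 f(X^w,w)-f(X,u)=h(X^w,w)-h(X,u)-p\cdot\alpha-q:\beta .
\]
Inserting these two identities and \eqref{eq:cH} into the definition of $R$ gives
\begin{equation}\label{eq:exact}
\begin{aligned}
 R(u,w)={}&\E\bigl[\Phi(X_T^w)-\Phi(X_T)-\Phi_x(X_T)\cdot\dX_T\bigr]\\
 &+\E\int_0^T\bigl[h(X^w,w)-h(X,w)-h_x(X,u)\cdot\dX\bigr]dt\\
 &-\frac12\,\E\int_0^T\operatorname{Tr}\bigl[\Delta\sigma(w)^\top P\,\Delta\sigma(w)\bigr]dt .
\end{aligned}
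\end{equation}

The first bracket is bounded in absolute value by $L|\dX_T|^2$, and the trace by $L^2|P||w-u|^2$. The second bracket equals
\[
 \int_0^1\bigl[h_x(X+\theta\dX,w)-h_x(X,u)\bigr]\cdot\dX\,d\theta .
\]
Assumption~\ref{ass:reg} gives $|h_{xx}|\le C\Lambda$ and $|h_x(X,w)-h_x(X,u)|\le C\Lambda|w-u|$, so this expression is bounded in absolute value by $C\Lambda|\dX|\ell$. Therefore
\begin{equation}\label{eq:three}
 |R(u,w)|\le C\,\E\Bigl[|\dX_T|^2+\int_0^T\Lambda|\dX|\ell\,dt+\int_0^T|P||w-u|^2dt\Bigr].
\end{equation}
The Cauchy--Schwarz inequality in $t$ and H\"older's inequality in $\omega$ now yield
\[
 |R(u,w)|\le C\bigl(\|\dX\|_{\cS^4}^2
 +\|\Lambda\|_{\HH^2}\|\dX\|_{\cS^4}\|\ell\|_{\HH^4}
 +\|P\|_{\cS^2}\|w-u\|_{\HH^4}^2\bigr),
\]
and \eqref{eq:norms} proves the bound. For \eqref{eq:intro}, take $w=u+\eta(v-u)$, which is admissible because $U$ is convex.
\end{proof}

\begin{remark}[Role of the second-order adjoint]
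Equation \eqref{eq:P} entered only through the bound on $\|P\|_{\cS^2}$. The theorem thus remains true when the $P^u$ are replaced by any family of matrix processes bounded in $\cS^2$, with $C$ depending on that bound. The particular choice of $P^u$ matters for the selection of the candidate $v$.
\end{remark}

\begin{remark}[Feedback updates]
Let $\pi,\pi':[0,T]\times\R^n\to U$ be Borel and $M$-Lipschitz in $x$, with $|\pi'-\pi|\le(1+|x|)g(t)$ for a deterministic $g\in L^2(0,T)$. Their closed-loop controls $u,w$ lie in $\cU$, and $|w-u|\le M|\dX|+(1+|X^u|)g$. Estimate \eqref{eq:sde} bounds $\|\dX\|_{\cS^4}$, and hence $\|w-u\|_{\HH^4}$, by $C_M\|g\|_{L^2}$. Thus $|R(u,w)|\le C_M\|g\|_{L^2}^2$.

By induction over the layers, a fixed feedforward network with Lipschitz activations and output map and with bounded parameters is Lipschitz in $x$. In its parameters it is Lipschitz with a constant proportional to $1+|x|$. So the parameter-space bound \cite[Theorem~4.3]{JL}, proved there by repeating the expansion, is also a case of Theorem~\ref{thm:main}.
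\end{remark}

\subsection{The algorithm and its stepsize}

The algorithm and the results in the rest of this section are those of \cite[Proposition~3.1, Theorems~3.3 and 3.5, Corollary~3.6]{JL}. We include condensed proofs, along the same lines, to make the passage from Theorem~\ref{thm:main} to convergence self-contained.

\begin{assumption}[Semiconvexity]\label{ass:semi}
For some $A\ge0$ and all $u\in\cU$, the map $a\mapsto\cH_t^u(a)+A|a|^2$ is convex on $U$, $dt\otimes d\mathbb P$-a.e.
\end{assumption}

Fix $u^0\in\cU$, $\vartheta\in(0,1)$, and any constant $C_{\rm ub}>0$ for which \eqref{eq:intro} holds. Given $u^j$, let $v^j\in\cU$ minimize $\cH_t^{u^j}$ pointwise. A measurable choice exists because $U$ is compact and $\cH^{u^j}$ is progressively measurable and continuous in $a$. Put
\[
 r_j=\E\int_0^T\bigl[\cH_t^{u^j}(u_t^j)-\cH_t^{u^j}(v_t^j)\bigr]dt,\qquad
 s_j=\|v^j-u^j\|_{\HH^2}^2,\qquad \Delta_j=\|v^j-u^j\|_{\HH^4}^2 .
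\]
The residual $r_j$ is nonnegative. If it vanishes, $u^j$ satisfies the minimum condition and the algorithm stops. Otherwise, set
\begin{equation}\label{eq:step}
 \eta_j=\begin{cases}
 \min\Bigl\{1,\dfrac{\vartheta(r_j-As_j)}{C_{\rm ub}\Delta_j-\vartheta As_j}\Bigr\},
   &C_{\rm ub}\Delta_j>\vartheta As_j,\quad r_j>As_j,\\[2mm]
 1,&C_{\rm ub}\Delta_j\le\vartheta As_j,\quad \vartheta r_j\ge C_{\rm ub}\Delta_j,\\
 0,&\text{otherwise}.
 \end{cases}
\end{equation}
The algorithm also stops if $\eta_j=0$. If $\eta_j>0$, it continues with $u^{j+1}=u^j+\eta_j(v^j-u^j)$, and we write
\[
 G_t^j=\cH_t^{u^j}(u_t^j)-\cH_t^{u^j}(u_t^{j+1}),\qquad D_j=\E\int_0^TG_t^j\,dt .
\]
This is SU-MSA with stopping tolerance zero.

\begin{proposition}[Proportional descent]\label{prop:descent}
Let Assumptions~\ref{ass:reg} and \ref{ass:semi} hold, and let $r_j>0$. Then $\eta_j$ is the largest $\eta\in(0,1]$ with
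\[
 \gamma_j(\eta):=\vartheta\bigl[r_j-A(1-\eta)s_j\bigr]-C_{\rm ub}\eta\Delta_j\ge0,
\]
and $\eta_j=0$ if there is no such $\eta$. When $\eta_j>0$,
\begin{equation}\label{eq:descent}
 0<C_{\rm ub}\|u^{j+1}-u^j\|_{\HH^4}^2\le\vartheta D_j,\qquad
 J(u^j)-J(u^{j+1})\ge(1-\vartheta)D_j .
\end{equation}
\end{proposition}

\begin{proof}
The function $\gamma_j$ is affine with slope $\vartheta As_j-C_{\rm ub}\Delta_j$. If the slope is negative, a suitable $\eta$ exists exactly when $\gamma_j(0)>0$, and the largest is the minimum of $1$ and the root. Otherwise one exists exactly when $\gamma_j(1)\ge0$. This is \eqref{eq:step}.

Semiconvexity gives $D_j\ge\eta_j[r_j-A(1-\eta_j)s_j]$. Hence $\gamma_j(\eta_j)\ge0$ implies $\vartheta D_j\ge C_{\rm ub}\eta_j^2\Delta_j$, and $\Delta_j>0$ because $r_j>0$. This is the first part of \eqref{eq:descent}, and \eqref{eq:intro} gives the second.
\end{proof}

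\subsection{Convergence analysis}

\begin{theorem}[Convergence of costs and residuals]\label{thm:conv}
Let Assumptions~\ref{ass:reg} and \ref{ass:semi} hold. If the algorithm never stops, then $J(u^j)$ decreases to a finite limit, and the series
\[
 \sum_jD_j,\qquad \sum_j\|u^{j+1}-u^j\|_{\HH^4}^2,\qquad
 \sum_{j:\,\eta_j=1}r_j,\qquad \sum_{j:\,\eta_j<1}(r_j-As_j)^2
\]
converge. Moreover, $[r_j-As_j]_+\to0$ and $\E\int_0^T|G_t^j|\,dt\to0$. When $A=0$, either the algorithm stops with $r_j=0$, or it never stops and $r_j\to0$.
\end{theorem}

\begin{proof}
Since $J$ is bounded, \eqref{eq:descent} gives the convergence of $J(u^j)$ and, by telescoping, of the first two series. If $\eta_j=1$, then $r_j=D_j$. If $\eta_j<1$, then \eqref{eq:step} and $\Delta_j\le T\operatorname{diam}(U)^2$ give
\[
 0<\vartheta(r_j-As_j)\le C_{\rm ub}\eta_j\Delta_j
 \le C_{\rm ub}\sqrt T\operatorname{diam}(U)\,\|u^{j+1}-u^j\|_{\HH^4}.
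\]
So the last two series converge, and $[r_j-As_j]_+\to0$. By Assumption~\ref{ass:reg} and the boundedness of $U$,
\[
 |\cH^u(a)-\cH^u(u)|\le C\bigl(1+|X^u|^2+|p^u|+|q^u|+|P^u|\bigr)|a-u| .
\]
The Cauchy--Schwarz inequality and Lemmas~\ref{lem:state} and \ref{lem:adj} then give $\E\int_0^T|G_t^j|\,dt\le C\|u^{j+1}-u^j\|_{\HH^4}\to0$. Finally, if $A=0$ and $r_j>0$, the first case of \eqref{eq:step} applies and $\eta_j>0$.
\end{proof}

\section{A State-Weighted Cost Bound}

A stronger conclusion follows from \eqref{eq:three} if H\"older's inequality is replaced by an energy estimate for $K|\dX|^2$, with a suitable scalar process $K$. Supplementing $p\cdot\dX$ by such a quadratic term is an idea from Krotov's deterministic method \cite{Krotov}. The square root in our choice of $K$ is suggested by the classical proof of Fefferman's inequality; see \cite{Kaz}.

\begin{theorem}[Weighted remainder]\label{thm:weight}
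Under Assumption~\ref{ass:reg}, for all $u,w\in\cU$,
\begin{equation}\label{eq:weight}
 |R(u,w)|\le C\,\E\int_0^T(1+|X_t^u|)\,|w_t-u_t|^2dt .
\end{equation}
If in addition $|f_x|+|\Phi_x|\le L$ and $f_x$ is $L$-Lipschitz in $a$, then $|R(u,w)|\le C\|w-u\|_{\HH^2}^2$.
\end{theorem}

\begin{proof}
Let $\rho=1+|X|$ in the first case and $\rho=1$ in the second. Keep the notation of the proof of Theorem~\ref{thm:main}, except that now $\Lambda=\rho+|p|+|q|$. Inequality \eqref{eq:three} still holds, because $|X|$ entered it only through the Lipschitz constant of $f_x$ in $a$. Define the continuous process
\[
 K_t=\Bigl(1+\E_t\int_t^T\Lambda_s^2\,ds\Bigr)^{1/2}.
\]

For $B\in\mathcal F_t$, apply \eqref{eq:sde} on $[t,T]$ with $(\xi,g)=(\mathbf 1_BX,\mathbf 1_B)$. As $B$ is arbitrary, $\E_t\sup_{s\ge t}|X_s|^4\le C(1+|X_t|^4)$, and so $\E_t\sup_{s\ge t}\rho_s^2\le C\rho_t^2$. Multiplying a linear BSDE by $\mathbf 1_B$ shows in the same way that \eqref{eq:bsde} holds with $\E_t$ in place of $\E$. For \eqref{eq:p}, whose data are bounded by $L\rho$, this gives $K_t^2\le C\rho_t^2$. For \eqref{eq:P}, it gives $|P_t|^2\le CK_t^2$. Thus
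\begin{equation}\label{eq:K}
 1\le K\le C\rho,\qquad |P|\le C\rho .
\end{equation}

The process $K_t^2+\int_0^t\Lambda_s^2ds$ is a martingale of the Brownian filtration. Since $K\ge1$, we may write $d(K^2)=-\Lambda^2dt+2KZ\cdot dW$ with $\int_0^T|Z|^2dt<\infty$ almost surely. By It\^o's formula,
\[
 dK=-\frac{\Lambda^2+|Z|^2}{2K}\,dt+Z\cdot dW ,
\]
and the drift of $K|\dX|^2$ is
\[
 \mu=K\bigl(2\dX\cdot\alpha+|\beta|^2\bigr)+2\dX^\top\beta Z-\frac{\Lambda^2+|Z|^2}{2K}|\dX|^2 .
\]
Young's inequality gives
\[
 2\dX^\top\beta Z\le\frac{|Z|^2|\dX|^2}{2K}+2K|\beta|^2,\qquad
 \Lambda|\dX|\ell\le\frac{\Lambda^2|\dX|^2}{2K}+\frac K2\ell^2 .
\]
As $|\alpha|+|\beta|\le C\ell$, we obtain $\mu+\Lambda|\dX|\ell\le\lambda K(|\dX|^2+|w-u|^2)$ for a constant $\lambda>0$ independent of $u,w$. Consequently, for a continuous local martingale $N$ with $N_0=0$,
\[
 0\le e^{-\lambda t}K_t|\dX_t|^2+\int_0^te^{-\lambda s}\Lambda|\dX|\ell\,ds
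 \le\lambda\int_0^tK|w-u|^2ds+N_t .
\]
Localization, Fatou's lemma, and $K_T=1$ yield
\[
 \E\Bigl[|\dX_T|^2+\int_0^T\Lambda|\dX|\ell\,dt\Bigr]
 \le\lambda e^{\lambda T}\,\E\int_0^TK|w-u|^2dt .
\]
Together with \eqref{eq:three} and \eqref{eq:K}, this gives $|R(u,w)|\le C\,\E\int_0^T\rho\,|w-u|^2dt$, which is the claim in both cases.
\end{proof}

\begin{remark}[The power of the weight is optimal]\label{rem:sharp}
Take $n=k=d=1$, $T=2$, $U=[0,1]$, $x_0=0$, and
\[
 b=a,\qquad\sigma=1,\qquad f=ax^2,\qquad\Phi=0 .
\]
These data satisfy Assumption~\ref{ass:reg} and also \cite[Assumption~2.1]{JL}. For $u=0$ we have $X^u=W$, $p=q=0$, and $\cH_t^u(a)=aW_t^2$. For $m>0$, let $B=\{m\le W_1\le m+1\}$ and $w_t=\mathbf 1_B\mathbf 1_{\{t>1\}}$. Then $\dX_t=(t-1)_+\mathbf 1_B$, and
\[
 R(u,w)=\E\Bigl[\mathbf 1_B\int_1^2\bigl(2(t-1)W_t+(t-1)^2\bigr)dt\Bigr]
 \ge\E[\mathbf 1_BW_1]\ge m\,\mathbb P(B).
\]
For $0\le\nu<1$, Jensen's inequality conditional on $\mathcal F_1$ gives
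\[
 \E\int_0^2(1+|X_t^u|)^\nu|w_t-u_t|^2dt\le(m+3)^\nu\,\mathbb P(B).
\]
Letting $m\to\infty$ shows that the weight in \eqref{eq:weight} cannot be replaced by $(1+|X_t^u|)^\nu$, even for an upper bound on $R$ alone. The case $\nu=0$ rules out an unweighted $L^2$ remainder.
\end{remark}

\end{document}
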